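\documentclass{llncs}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Inv}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KA}{\mathrm{KA}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\eps}{\varepsilon}

\title{Predictive Complexity and a Shannon-McMillan-Breiman Theorem
  without Regularity Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Ghosh and Nandakumar proved that the loss rate of an optimal predictor
of a stationary ergodic binary process is the generalized entropy,
provided that the game obeys a continuity condition and an
integrability condition. We prove this Shannon-McMillan-Breiman
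theorem for every game of finite entropy on a finite alphabet. On
arbitrary alphabets, we prove it for every convex loss of finite
entropy with real-valued predictions, and we show that it fails for
convex losses with predictions in the plane. The positive results
cover every strategy whose expected regret $R_n$ satisfies
$\sum R_n/n^2<\infty$, and this condition is sharp. They rest on a
maximal inequality: on $d$ letters, the expected supremum of the
losses of optimal predictions made from longer and longer pasts is at
most $d$ times the one-step entropy.

On finite alphabets, we also show that the rate of predictive
complexity equals the generalized entropy on every Martin-L\"of random
sequence. This holds as well for the weak complexities of games which
are not mixable.
\end{abstract}

\section{Introduction}

In online prediction, outcomes $x_0,x_1,\dots$ are revealed one at a
time, and before each of them a strategy announces a prediction. A
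loss function charges the strategy for each prediction. When the
outcomes come from a stationary process, the least expected loss per
outcome is the \emph{generalized entropy} $H$ of the game
\cite{GD04,KVV04,GN12}. For the log-loss it is the Shannon entropy
rate, and the Shannon-McMillan-Breiman theorem says that, for an
ergodic process, the optimal strategy loses at exactly this rate on
almost every sequence.

For which other games is this true? Ghosh and Nandakumar \cite{GN12}
proved it for binary games which are \emph{strongly regular}. This
means that the game is regular in the sense of \cite{KVV04}, that the
optimal prediction depends continuously on the conditional
probability, and that a certain sequence of maximal functions is
uniformly integrable. The continuity condition excludes the absolute
loss, and the integrability condition has to be verified for each
unbounded game. They deduced that in a strongly regular mixable game,
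the predictive complexity of Vovk and Watkins \cite{VW98} has rate $H$
almost everywhere.

A parallel line of work allows any alphabet, but assumes an envelope
$\lambda(x,\gamma)\le\Lambda(x)$ for the loss. Algoet \cite{Algoet94}
showed that if $\Lambda\in L\log L$, then the strategy which is
optimal in expectation is also asymptotically optimal on almost every
path (see \cite[Theorem 1.1]{vH12}). For $\Lambda\in L^1$, van Handel
\cite[Theorem 2.6 and Example 2.10]{vH12} showed that \emph{some}
strategy is pathwise optimal, and identified its rate. On a finite
alphabet, an envelope exists only if the loss is bounded on the
letters which occur. Particular losses without an envelope have been
treated separately, notably the log-loss \cite{Breiman57,Chung61,AC88}
and the square loss \cite{Nobel03}.

We obtain four results.

\begin{enumerate}
\item We introduce \emph{ranked} games. They include all games on
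  finite alphabets, all quasi-convex losses with real predictions, all
  powers of metrics, and all losses with an integrable envelope. We
  prove a maximal inequality for ranked games, with the best constant
  in the first two cases (Sections 3 and 4).

\item We prove the Shannon-McMillan-Breiman theorem for every ranked
  game of finite entropy, and for every strategy whose regret obeys a
  sharp summability condition (Section 5). This removes all the
  regularity conditions from the theorem of \cite{GN12}. It also
  contains Algoet's theorem, with $L^1$ in place of $L\log L$.

\item We construct a continuous convex game on a countable alphabet,
  with predictions in a square, in which $H=0$ and yet the average
  loss of every optimal strategy is almost surely unbounded (Section
  6). So convexity suffices for the theorem in dimension one, and in
  no higher dimension.

\item On a finite alphabet, we determine the generic sequences on
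  which predictive complexity has rate $H$ in all games at once
  (Section 7). For an ergodic measure, computable or not, they include
  all Martin-L\"of random sequences. Results on random sequences of
  this kind were known for the log-loss \cite{Hochman09,Hoyrup12} and,
  for computable predictors, for the error rate \cite{DS22,Leshem26}.
\end{enumerate}

\section{Preliminaries}

A \emph{game} $(\Sigma,\Gamma,\lambda)$ consists of an alphabet
$\Sigma$ and a prediction space $\Gamma$, both standard Borel, and a
measurable loss function $\lambda:\Sigma\times\Gamma\to[0,\infty]$. We
write $x_i^j$ for $x_i\dots x_j$, $s\wedge t$ for $\min(s,t)$, and
$t_+$ for $\max(t,0)$, and we put $0\cdot\infty=0$. A \emph{strategy}
$\wp$ is a sequence of measurable maps $\wp^k:\Sigma^k\to\Gamma$,
$k\ge0$. Its loss is
$$\Loss(x_0^{n-1},\wp)=\sum_{k<n}\lambda\bigl(x_k,\wp^k(x_0^{k-1})\bigr).$$

Every stationary process extends to negative times. We therefore let
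$P$ be a probability measure on $\Omega=\Sigma^\Z$ which is invariant
under the left shift $T$. Let $X_i$ be the coordinates and $\Inv$ the
$\sigma$-algebra of invariant sets. Put $\F_k=\sigma(X_{-k}^{-1})$ for
$0\le k\le\infty$, so that $\F_0$ is trivial.

For a sequence of functions $f_k$ on $\Omega$, let
$\Av_n(f_k)=\frac1n\sum_{k<n}f_k\circ T^k$. Besides Birkhoff's
theorem, we use three standard facts. In each, the convergence is
almost sure.

\begin{enumerate}[({A}1)]
\item If the $f_k$ are uniformly bounded and $f_k\to f$, then
  $\Av_n(f_k)\to\E[f\mid\Inv]$ \cite{Maker40,Breiman57}.
\item If $\sum_k\E|f_k|/(k+1)<\infty$, then $\Av_n(f_k)\to0$. This
  follows from Kronecker's lemma.
\item If the $f_k$ are uniformly bounded and $f_k$ is a function of
  $X_{-k}^0$, then $\Av_n(f_k-\E[f_k\mid\F_k])\to0$. This is the strong
  law for bounded martingale differences.
\end{enumerate}

\section{Loss Functions}

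A \emph{$k$-prediction} is an $\F_k$-measurable map
$\gamma:\Omega\to\Gamma$. We abbreviate $\lambda(X_0,\gamma)$ to
$\ell(\gamma)$. Given a strategy, we put
$g_k=\ell(\wp^k(X_{-k}^{-1}))$, so that
$$\frac1n\Loss(X_0^{n-1},\wp)=\Av_n(g_k).$$

Following \cite{GN12}, let $H_{1|k}$ be the infimum of
$\E\,\ell(\gamma)$ over all $k$-predictions, and let $H_n$ be the
infimum of $\E\,\Loss(X_0^{n-1},\wp)$ over all strategies. The maps
$\wp^k$ can be chosen separately, so $H_n=\sum_{k<n}H_{1|k}$. The
sequence $H_{1|k}$ is nonincreasing. Hence the \emph{generalized
entropy} $H=\lim H_n/n$ is finite exactly when $H_1$ is finite.
\emph{We assume throughout that this is so.} Then $H=\lim_kH_{1|k}$.

\begin{definition}
The \emph{excess} of a $k$-prediction $\gamma$ is
$\E\,\ell(\gamma)-H_{1|k}$. A strategy has excesses
$\eps_k=\E g_k-H_{1|k}$ and \emph{regret}
$$R_n=\E\,\Loss(X_0^{n-1},\wp)-H_n=\sum_{k<n}\eps_k.$$
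It is \emph{optimal} if $R_n=0$ for all $n$. It is \emph{nearly
optimal} if $\sum_{n\ge1}R_n/n^2<\infty$, or equivalently, if
$\sum_k\eps_k/(k+1)<\infty$.
\end{definition}

Nearly optimal strategies exist in every game, even when the infima
are not attained. We now describe the games to which our method
applies.

\begin{definition}
A game is \emph{ranked} (for $P$) if there are an integer $d\ge0$,
measurable functions $\phi_1,\dots,\phi_d:\Gamma\to[-\infty,\infty]$,
a constant $c>0$, and a measurable $\Lambda:\Sigma\to[0,\infty]$ with
$\E\Lambda(X_0)<\infty$, such that
\begin{equation}\label{eq:ranked}
\lambda(x,\gamma)\le\Lambda(x)+c\sum_{i=1}^d\lambda(x,\gamma_i)
\qquad\text{for all }x\in\Sigma
\end{equation}
whenever $\phi_i(\gamma)\le\phi_i(\gamma_i)$ for $i=1,\dots,d$.
\end{definition}

\begin{example}\label{ex:finite}
Finite alphabets. Every game on a finite alphabet is ranked. Take
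$\phi_a=\lambda(a,\cdot)$ for $a\in\Sigma$, with $d=|\Sigma|$, $c=1$
and $\Lambda=0$.
\end{example}

\begin{example}\label{ex:convex}
Real predictions. Let $\Sigma$ be arbitrary and $\Gamma\subseteq\R$.
Suppose that each $\lambda(x,\cdot)$ is quasi-convex, that is,
$\lambda(x,\gamma)\le\max\{\lambda(x,\gamma_1),\lambda(x,\gamma_2)\}$
for $\gamma_2\le\gamma\le\gamma_1$. Take $\phi_1(\gamma)=\gamma$ and
$\phi_2(\gamma)=-\gamma$, with $c=1$ and $\Lambda=0$.
\end{example}

\begin{example}
Powers of a metric. Let $\Sigma=\Gamma$ be a complete separable metric
space with metric $\rho$, and let $\lambda=\rho^p$ with $p>0$. Since
$H_1<\infty$, some point $o$ has $\E\rho(X_0,o)^p<\infty$. If
$\rho(o,\gamma)\le\rho(o,\gamma_1)$, then
$\rho(x,\gamma)\le2\rho(x,o)+\rho(x,\gamma_1)$. So we may take $d=1$,
$\phi_1=\rho(o,\cdot)$, $c=2^p$ and $\Lambda=4^p\rho(\cdot,o)^p$.
\end{example}

\begin{example}
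Envelopes. The games which are ranked with $d=0$ are those with an
integrable envelope.
\end{example}

The next condition plays no part in the convergence theorem. We use it
to bound the loss of arbitrary strategies, and in Section 7.

\begin{definition}
A game is \emph{approximable} if there is a countable set
$\Gamma_0\subseteq\Gamma$ with two properties.
\begin{enumerate}
\item For $\gamma\in\Gamma_0$, the function $\lambda(\cdot,\gamma)$ is
  finite and $\E\,\ell(\gamma)<\infty$.
\item For each $\gamma\in\Gamma$ there are $\gamma_j\in\Gamma_0$ with
  $\limsup_j\lambda(x,\gamma_j)\le\lambda(x,\gamma)$ for all $x$.
\end{enumerate}
\end{definition}

The regular games of \cite{KVV04,GN12} are approximable. In such a
game every loss vector $(\lambda(a,\gamma))_{a\in\Sigma}$ is a limit
of finite loss vectors, and it suffices to take a countable dense set
of these.

\section{Entropy of a Ranked Game}

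The aim of this section is to bound the losses of all good predictions
by one integrable function. We begin with an exchange argument, valid
in any game. It shows that a predictor who is offered better and
better informed predictions may accept or decline each one by any
rule, and still do as well as it would have done with no information.

\begin{lemma}\label{lem:switch}
Let $k_0\le k_1\le\dots\le k_r$. Let $\gamma_j$ be a $k_j$-prediction
with finite excess $\eps_j$, and let $U_j\in\F_{k_j}$. Put
$\theta_0=\gamma_0$. For $j\ge1$, put $\theta_j=\gamma_j$ on $U_j$ and
$\theta_j=\theta_{j-1}$ elsewhere. Then
$$\E\,\ell(\theta_r)\le H_1+\sum_{j=0}^r\eps_j.$$
\end{lemma}

\begin{proof}
We have $\E\,\ell(\theta_0)=H_{1|k_0}+\eps_0\le H_1+\eps_0$. For
$j\ge1$, let $\theta_j'$ make the opposite choice: it equals
$\theta_{j-1}$ on $U_j$ and $\gamma_j$ elsewhere. Then
$$\ell(\theta_j)+\ell(\theta_j')=\ell(\theta_{j-1})+\ell(\gamma_j).$$
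Since $\theta_j'$ is a $k_j$-prediction,
$\E\,\ell(\theta_j')\ge H_{1|k_j}=\E\,\ell(\gamma_j)-\eps_j$. Therefore
$\E\,\ell(\theta_j)\le\E\,\ell(\theta_{j-1})+\eps_j$. \qed
\end{proof}

\begin{theorem}[Maximal inequality]\label{thm:max}
In a ranked game, let $k_0\le k_1\le\cdots$, and let $\gamma_j$ be a
$k_j$-prediction with finite excess $\eps_j$. Then
$$\E\sup_j\ell(\gamma_j)\le\E\Lambda(X_0)+cd\Bigl(H_1+\sum_j\eps_j\Bigr).$$
\end{theorem}

\begin{proof}
By monotone convergence we may assume that the sequence ends at
$\gamma_r$. For each $i\le d$, apply Lemma \ref{lem:switch} with
$U_j=\{\phi_i(\gamma_j)>\phi_i(\theta_{j-1})\}$, and call the final
prediction $\theta^{(i)}$. Then
$\phi_i(\theta^{(i)})=\max_j\phi_i(\gamma_j)$. By (\ref{eq:ranked}),
$$\max_j\ell(\gamma_j)\le\Lambda(X_0)+c\sum_{i=1}^d\ell(\theta^{(i)}).$$
Now take expectations. \qed
\end{proof}

\begin{corollary}
Every optimal strategy satisfies $\E\sup_kg_k\le|\Sigma|H_1$ if
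$\Sigma$ is finite, and $\E\sup_kg_k\le2H_1$ if the loss is
quasi-convex in a real prediction. Neither constant can be lowered.
\end{corollary}

\begin{proof}
The bounds follow from Examples \ref{ex:finite} and \ref{ex:convex}.
For sharpness, let the outcomes be independent and uniform on
$\Sigma=\Gamma=\{1,\dots,d\}$. Let $\lambda(a,\gamma)$ be $1$ if
$a=\gamma$, and $0$ otherwise. Then $H_1=1/d$ and every strategy is
optimal. A strategy which cycles through $\Gamma$ has $\sup_kg_k=1$.
For $d=2$ this loss is quasi-convex. \qed
\end{proof}

For the log-loss, the integrability of $\sup_kg_k$ is due to Breiman
\cite{Breiman57} and Chung \cite{Chung61}. For the square loss it
follows from Doob's inequality, and there are related inequalities for
best approximants in Orlicz spaces \cite{MZ09}. These results use the
special form of the loss.

The excesses of a nearly optimal strategy need not be summable. We
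handle this by applying Theorem \ref{thm:max} to a greedily chosen
subsequence.

\begin{lemma}\label{lem:envelope}
In a ranked game, consider a strategy with finite excesses $\eps_k$.
There is an integrable $G\ge0$ such that
$\E(g_k-G)_+\le2cd\,\eps_k$ for every $k$.
\end{lemma}

\begin{proof}
Put $G_{-1}=0$. If $\E(g_k-G_{k-1})_+>2cd\,\eps_k$, select the index
$k$ and put $G_k=\max(G_{k-1},g_k)$. Otherwise put $G_k=G_{k-1}$. Let
$S_k$ be the sum of the excesses of the selected indices up to $k$. By
construction, $2cdS_k\le\E G_k<\infty$. With
$B=\E\Lambda(X_0)+cdH_1$, Theorem \ref{thm:max} gives
$$\E G_k\le B+cdS_k\le B+\tfrac12\E G_k.$$
So $G=\sup_kG_k$ has $\E G\le2B$. If $k$ is selected, then $g_k\le G$.
If it is not, then $\E(g_k-G)_+\le\E(g_k-G_{k-1})_+\le2cd\,\eps_k$.
\qed
\end{proof}

Next we describe the limit in the theorem. Let $h_k$ be the essential
infimum of $\E[\ell(\gamma)\mid\F_k]$ over all $k$-predictions
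$\gamma$.

\begin{lemma}
In any game, $h_k$ converges almost surely to a function $h_\infty$
with $\E h_\infty=H$.
\end{lemma}

\begin{proof}
Fix $\gamma^\circ\in\Gamma$ with $\E\,\ell(\gamma^\circ)<\infty$. Two
$k$-predictions can be pasted along a set in $\F_k$, so the family of
functions $\E[\ell(\gamma)\mid\F_k]$ is closed under minima. Thus
$h_k$ is the limit of a nonincreasing sequence from this family which
starts at $\E[\ell(\gamma^\circ)\mid\F_k]$. It follows that
$\E h_k=H_{1|k}$.

Every $k$-prediction is a $(k+1)$-prediction, so
$\E[h_{k+1}\mid\F_k]\le h_k$. Since
$0\le h_k\le\E[\ell(\gamma^\circ)\mid\F_k]$, this supermartingale is
uniformly integrable. Hence it converges almost surely and in $L^1$.
\qed
\end{proof}

We put $\bar H=\E[h_\infty\mid\Inv]$. Its mean is $H$, and $\bar H=H$
almost surely if $P$ is ergodic.

Finally, we show that in an approximable ranked game, truncating the
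loss at a high level removes little entropy. Let $\mu$ be the regular
conditional distribution of $X_0$ given $\F_\infty$. For $M\in\N$ and
a probability measure $\nu$ on $\Sigma$, define
$$\psi_M(\nu)=\inf_{\gamma\in\Gamma_0}
  \int\bigl(\lambda(x,\gamma)\wedge M\bigr)\,d\nu(x).$$
By the reverse Fatou lemma, the infimum over all of $\Gamma$ has the
same value.

\begin{lemma}\label{lem:trunc}
In an approximable ranked game, $\lim_M\psi_M(\mu)\ge h_\infty$ almost
surely.
\end{lemma}

\begin{proof}
For $\gamma\in\Gamma_0$, let $k\to\infty$ in
$h_k\le\E[\ell(\gamma)\mid\F_k]$. We find that almost surely
$$h_\infty\le\int\lambda(\cdot,\gamma)\,d\mu<\infty
  \quad\text{for all }\gamma\in\Gamma_0.$$
Also $\int\Lambda\,d\mu<\infty$ almost surely. Fix a point where these
hold. The increasing limit $s=\lim_M\psi_M(\mu)$ is finite. Choose
$\gamma_M\in\Gamma_0$ with
$\int(\lambda(\cdot,\gamma_M)\wedge M)\,d\mu\to s$.

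Pass to a subsequence along which each $\phi_i(\gamma_M)$ is monotone,
and let $\gamma'$ be its first term. By Fatou's lemma, the function
$$f=\liminf_M\lambda(\cdot,\gamma_M)
   =\liminf_M\bigl(\lambda(\cdot,\gamma_M)\wedge M\bigr)$$
is $\mu$-integrable. If $M\le M'$, then each $\phi_i(\gamma_M)$ is at
most $\phi_i(\gamma')$ or at most $\phi_i(\gamma_{M'})$. Apply
(\ref{eq:ranked}) and take the lower limit in $M'$. This gives
$$\lambda(\cdot,\gamma_M)\le D:=\Lambda+cd\,\lambda(\cdot,\gamma')+cdf.$$
Since $D$ is $\mu$-integrable,
$$h_\infty\le\int\bigl(\lambda(\cdot,\gamma_M)\wedge M\bigr)\,d\mu
  +\int(D-M)_+\,d\mu\longrightarrow s,$$
as required. \qed
\end{proof}

\section{A Shannon-McMillan-Breiman Theorem}

We can now prove the main theorem.

\begin{theorem}\label{thm:smb}
Let $P$ be stationary, and consider a ranked game of finite
generalized entropy.
\begin{enumerate}[(i)]
\item Every nearly optimal strategy $\wp$ satisfies
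$$\lim_{n\to\infty}\frac{\Loss(X_0^{n-1},\wp)}{n}=\bar H$$
almost surely and in $L^1$. If $P$ is ergodic, the limit is $H$.
\item If the game is approximable, or if $d=0$, then every strategy
  $\wp$ satisfies $\liminf_n\Loss(X_0^{n-1},\wp)/n\ge\bar H$ almost
  surely.
\end{enumerate}
\end{theorem}

As in \cite{Breiman57,GN12}, we combine a maximal function with the
ergodic theorem. Those proofs use the almost sure convergence of
$g_k$, which can fail here. We use instead the convergence of $h_k$,
and pass from losses to their conditional expectations by a martingale
law, as Algoet does \cite{Algoet94}. We truncate \emph{before} taking
conditional expectations, and this is why no $L\log L$ condition
appears.

\begin{proof}
(i) Take $G$ from Lemma \ref{lem:envelope}. Put
$$r_k=(g_k-G)_+,\qquad e_k=\E[g_k\mid\F_k]-h_k\ge0.$$
Then $\E r_k\le2cd\,\eps_k$ and $\E e_k=\eps_k$. By (A2), the averages
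of $r_k$, of $\E[r_k\mid\F_k]$ and of $e_k$ tend to $0$.

Fix $M\in\N$, and put $W_M=(G-M)_+$ and $u_k=\E[g_k\wedge M\mid\F_k]$.
We have
\begin{equation}\label{eq:split}
g_k\wedge M\le g_k\le(g_k\wedge M)+W_M+r_k,
\end{equation}
and by (A3),
\begin{equation}\label{eq:mart}
\Av_n(g_k\wedge M)-\Av_n(u_k)\to0.
\end{equation}

\emph{Upper bound.} Since $u_k\le M$ and $u_k\le h_k+e_k$, we have
$u_k\le(h_k\wedge M)+e_k$. By (\ref{eq:split}), (\ref{eq:mart}), (A1)
and Birkhoff's theorem,
$$\limsup_n\Av_n(g_k)\le\E[h_\infty\wedge M\mid\Inv]+\E[W_M\mid\Inv].$$
The right side tends to $\bar H$ as $M\to\infty$, because $G$ is
integrable.

\emph{Lower bound.} Conditioning (\ref{eq:split}) on $\F_k$ gives
$$h_k\le u_k+\E[W_M\mid\F_k]+\E[r_k\mid\F_k].$$
Therefore
$$v_k:=M\wedge\bigl(h_k-\E[W_M\mid\F_k]\bigr)_+\le u_k+\E[r_k\mid\F_k].$$
The $v_k$ are uniformly bounded, and they converge almost surely to
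$$V_M=M\wedge\bigl(h_\infty-\E[W_M\mid\F_\infty]\bigr)_+.$$
By (\ref{eq:split}), (\ref{eq:mart}) and (A1),
$\liminf_n\Av_n(g_k)\ge\E[V_M\mid\Inv]$. As $M\to\infty$, the
functions $V_M$ increase to $h_\infty$, so this bound increases to
$\bar H$.

This proves almost sure convergence. The averages are nonnegative, and
their means $(H_n+R_n)/n$ tend to $H=\E\bar H$ by Kronecker's lemma.
Scheff\'e's lemma gives convergence in $L^1$.

(ii) If $d=0$, the lower bound above applies to any strategy, with
$G=\Lambda(X_0)$ and $r_k=0$. Suppose that the game is approximable.
For any strategy, $\E[g_k\wedge M\mid\F_\infty]\ge\psi_M(\mu)$, and
hence $u_k\ge\E[\psi_M(\mu)\mid\F_k]$. The right side is bounded by
$M$ and tends to $\psi_M(\mu)$. By (\ref{eq:mart}) and (A1),
$$\liminf_n\Av_n(g_k)\ge\E[\psi_M(\mu)\mid\Inv].$$
Let $M\to\infty$ and apply Lemma \ref{lem:trunc}. \qed
\end{proof}

By Example \ref{ex:finite}, part (i) holds for every game of finite
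entropy on a finite alphabet, however ties between optimal predictions
are broken. The case $d=0$ of the two parts gives Algoet's theorem for
an envelope in $L^1$; a signed loss with $|\lambda|\le\Lambda$ is made
nonnegative by adding $\Lambda$. We make no claim about the log-loss
on infinite alphabets, for which see \cite{Chung61,AC88}.

The condition on the regret cannot be relaxed, even in the simplest
games.

\begin{proposition}
Let $\delta_k\in(0,1]$ be nonincreasing, with
$\sum_k\delta_k/(k+1)=\infty$. For a fair coin and the loss
$(x-\gamma)^2$, there is a strategy with $\eps_k\le\delta_k$ whose
average loss almost surely fails to converge to $H=1/4$.
\end{proposition}

\begin{proof}
For $j\ge1$, choose an event $E_j$ which depends on the $X_i$ with
$2^{j-1}\le i<2^j$ and satisfies
$$\delta_{2^{j+1}}-2^{-2^{j-1}}\le P(E_j)\le\delta_{2^{j+1}}.$$
Predict $0$ at the times $2^j\le k<2^{j+1}$ if $E_j$ occurs, and
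predict $1/2$ in all other cases. At these times
$\eps_k=P(E_j)/4\le\delta_k$.

The $E_j$ are independent, and $\sum_jP(E_j)=\infty$ by Cauchy
condensation. So infinitely many of them occur. On the corresponding
blocks $[2^j,2^{j+1})$, the average loss tends to $1/2$ by the strong
law. If the overall average tended to $1/4$, these block averages
would also tend to $1/4$. \qed
\end{proof}

\section{Convex Games in the Plane}

Example \ref{ex:convex} shows that Theorem \ref{thm:smb}(i) holds for
all convex games with real predictions. We now show that it fails with
one more dimension. In this section, $\Gamma=[-2,2]^2$.

\begin{theorem}\label{thm:plane}
There are a countable alphabet $\Sigma$, a stationary ergodic $P$, and
a loss $\lambda:\Sigma\times\Gamma\to[0,\infty)$ with the following
properties.
\begin{enumerate}
\item Each $\lambda(x,\cdot)$ is convex and continuous, and some
  prediction has bounded loss on $\Sigma$.
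\item Optimal strategies exist, and $H=0$.
\item Every optimal strategy has
  $\limsup_n\Loss(X_0^{n-1},\wp)/n=\infty$ almost surely.
\end{enumerate}
\end{theorem}

As the past grows, the optimal prediction will follow a zigzag path.
Each turn of the path exposes it to a large loss on a rare outcome. We
build the path by repeated refinement.

A \emph{hinge} is the positive part of an affine function on $\R^2$.
The zero function counts as a hinge.

\begin{definition}
A \emph{descent} consists of vertices $z_0,\dots,z_N$ in the interior
of $\Gamma$, and a hinge $f_k$ attached to each edge $z_{k-1}z_k$. We
require that for $1\le k\le N$ there is an affine function $\alpha_k$
such that
\begin{enumerate}[(D1)]
\item $\sum_{i\ge k}f_i=\alpha_k$ on a neighbourhood of the open
  segment from $z_{k-1}$ to $z_k$;
\item $\alpha_k(z_k)<\alpha_k(z_{k-1})$, and
  $\alpha_k(z_{k-1})<\alpha_k(z_i)$ for all $i<k-1$.
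\end{enumerate}
The \emph{drop} of the $k$th edge is
$\alpha_k(z_{k-1})-\alpha_k(z_k)$. The \emph{score} of $f_i$ is
$\max_{1\le k\le i}f_i(z_k)$.
\end{definition}

The key point is that the total score can be raised without using up
any drop.

\begin{lemma}\label{lem:refine}
An edge $e$ of a descent, with drop $\Delta$, can be replaced by a
finite path with the same end points so that the result is a descent
and the following hold.
\begin{enumerate}
\item The last new edge is the final quarter of $e$. It has drop
  $\Delta/4$, and it carries the hinge of $e$.
\item The drops of the new edges add up to $\Delta$. All other edges
  keep their affine functions.
\item The new hinges vanish at the initial vertex of $e$ and at all
  earlier vertices. Their scores add up to at least $\Delta/32$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e$ be the $k$th edge. Choose affine coordinates $(x,y)$ in which
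$z_{k-1}=(0,0)$, $z_k=(0,1)$ and $\alpha_k=\text{const}-\Delta y$. By
(D2), all vertices before $z_{k-1}$ have $y<0$. After rescaling $x$,
they also have $|x|\le1$. For a large integer $m$, put
$$u=mx,\qquad v=8m^2(y-\tfrac14),\qquad\delta=\Delta/(8m^2),$$
so that $\alpha_k=\text{const}-\delta v$. In the coordinates $(u,v)$,
define
$$A_t=(0,4t),\qquad B_t=(2,4t+2),\qquad C_t=(2,4t+3).$$
The new path is
$$z_{k-1},\ A_0,\ B_0,\ C_0,\ A_1,\ \dots,\ C_{m^2-1},\ A_{m^2},\ z_k.$$
For $0\le t<m^2$, write $v_t=v-4t$ and $q_t=u+v_t-4$. Attach the hinge
$\frac\delta4(q_t)_+$ to the edge $C_tA_{t+1}$. Attach $f_k$ to the
last edge, and zero to the other new edges.

The path from $A_0$ to $A_{m^2}$ lies in the rectangle
$0\le x\le2/m$, $\frac14\le y\le\frac34$. The open segment $e$ lies in
each of the following open sets: the interior of $\Gamma$, the
neighbourhood in (D1), and the half-planes
$\{\alpha_j>\alpha_j(z_{j-1})\}$ for $j>k$. Choose $m$ so large that
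the rectangle lies in all of them. Then (D1) and (D2) persist for the
edges after $e$.

Every vertex before $A_t$ satisfies
\begin{equation}\label{eq:cone}
v_t<0\qquad\text{and}\qquad v_t\le u\le1-v_t.
\end{equation}
For the new vertices this is immediate, and the old ones have
$|u|\le m$ and $v\le-2m^2$. We thus have the following values.
$$
\begin{array}{c|ccccc}
 &\ \text{vertices before }A_t\ &\ A_t\ &\ B_t\ &\ C_t\ &\ A_{t+1}\\\hline
v_t&<0&0&2&3&4\\
q_t&\le-3&-4&0&1&0\\
u-3v_t\ &>0&0&-4&-7&-12
\end{array}
$$
By the row for $q_t$, the $t$th new hinge vanishes near the whole path
up to $A_t$, and near the open segment $A_tB_t$. It equals
$\delta q_t/4$ near the open segments $B_tC_t$ and $C_tA_{t+1}$. In
particular, the edges before $e$ are unaffected.

It follows that the edges $z_{k-1}A_0$, $A_tB_t$ and $A_{m^2}z_k$
satisfy (D1) with the function $\alpha_k$. They satisfy (D2), because
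$v$ increases along each of them and is larger at its initial vertex
than at all earlier vertices. The edges $B_tC_t$ and $C_tA_{t+1}$
satisfy (D1) with the function
$$\alpha_k+\tfrac\delta4q_t=\text{const}+\tfrac\delta4(u-3v_t).$$
They satisfy (D2) by the last row of the table.

The three drops between $A_t$ and $A_{t+1}$ are $2\delta$,
$3\delta/4$ and $5\delta/4$. Over all $t$ they add up to
$4m^2\delta=\Delta/2$. The first and last edges have drop $\Delta/4$
each. Finally, each of the $m^2$ hinges $\frac\delta4(q_t)_+$ has the
value $\delta/4$ at $C_t$, and $m^2\delta/4=\Delta/32$. \qed
\end{proof}

\begin{lemma}\label{lem:path}
There are points $z_0,z_1,\ldots\in\Gamma$ and continuous convex
functions $\varphi_i:\Gamma\to[0,\infty)$, indexed by
$i\in\{1,2,\dots,\infty\}$, with the following properties. Here
$\Phi_k=\sum_{k\le i\le\infty}\varphi_i$.
\begin{enumerate}
\item $\varphi_\infty(z_0)=1$, and $\varphi_i(z_0)=0$ for finite $i$.
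\item For $k\ge1$, the point $z_k$ is the unique minimizer of
  $\Phi_k$. Moreover, $\Phi_k(z_k)\le1$ and $\Phi_k(z_k)\to0$.
\item The numbers $s_i=\max_{1\le k\le i}\varphi_i(z_k)$ satisfy
  $\sum_{i<\infty}s_i=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with a single edge from $(0,0)$ to $(0,1)$, carrying the hinge
$f_\infty=(1-y)_+$. We proceed in rounds. A round begins by applying
Lemma \ref{lem:refine} to the last edge. Consider the part of the new
path which precedes the new last edge, and let $\Delta'>0$ be its
total drop. Refining each edge of this part once preserves its total
drop, lowers no score, and adds at least $\Delta'/32$ to the total
score. Repeat this until the total score has grown by at least $1$.
This ends the round, and we never refine this part again.

In the limit we obtain vertices $z_0,z_1,\dots$ and hinges
$f_1,f_2,\dots$ whose scores have infinite sum. These hinges vanish at
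$z_0$. Put $F_k=\sum_{k\le i\le\infty}f_i$.

Consider the end of the round in which the $k$th edge is created. The
sum in (D1) is convex and agrees with $\alpha_k$ on an open set. So it
is at least $\alpha_k$ everywhere, and by continuity it equals
$\alpha_k$ at $z_{k-1}$ and $z_k$. The hinges of later rounds vanish at
these two points. Therefore $F_k\ge\alpha_k$, with equality at
$z_{k-1}$ and $z_k$. By (D2),
$$F_{k+1}(z_k)\le F_k(z_k)<F_k(z_{k-1}),\qquad F_1(z_0)=1.$$
If $z_k$ is the last vertex of the part created in round $r$, then
$F_{k+1}(z_k)=f_\infty(z_k)=4^{-r}$. Thus $F_k(z_k)$ is at most $1$ and
decreases to $0$.

Let $Z_i$ be the convex hull of $z_0,\dots,z_i$. Put
$\varphi_\infty=f_\infty$, and for finite $i$ put
$$\varphi_i=f_i+(1+|\nabla\alpha_i|)\,\mathrm{dist}(\cdot,Z_i).$$
Then $\varphi_i(z_k)=f_i(z_k)$ for $k\le i$. This gives every claim
except the one about the minimizer. For that, let $z\in\Gamma$, and
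let $z'$ be the nearest point of $Z_k$. Then
$$\Phi_k(z)\ge\alpha_k(z)+(1+|\nabla\alpha_k|)\,|z-z'|
  \ge\alpha_k(z')+|z-z'|.$$
By (D2), this exceeds $\alpha_k(z_k)=\Phi_k(z_k)$ unless $z=z_k$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:plane}]
For each finite $i$ with $s_i>0$, choose one $k\le i$ at which the
maximum defining $s_i$ is attained. Let $I_k$ be the set of those $i$
for which $k$ was chosen, and let $\sigma_k=\sum_{i\in I_k}s_i$. Then
$\sigma_k\le\Phi_k(z_k)\le1$ and $\sum_k\sigma_k=\infty$. Put
$b_k=2+\sigma_1+\dots+\sigma_k$. Then $b_k\to\infty$, and
$\sum_k\sigma_k/b_k=\infty$ by the Abel--Dini theorem.

Put $p_i=s_i2^{-k}/b_k$ for $i\in I_k$, and $p_i=2^{-i-2}$ if $s_i=0$.
These numbers add up to at most $3/4$. Give the remaining mass to
$p_\infty$. Let $J_t$, $t\in\Z$, be independent with distribution
$(p_i)$, and define
$$X_t=(J_t,D_t),\qquad D_t=\{i<\infty:J_{t+2^i}=i\}.$$
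Thus a finite label $i$ is announced $2^i$ steps before it occurs.
Since $\E|D_t|\le1$, the set $D_t$ is almost surely finite, and the
alphabet may be taken countable. The process is a factor of an
independent identically distributed one, so it is stationary and
ergodic. The loss is
$$\lambda\bigl((i,D),z\bigr)=\varphi_i(z)/p_i.$$
It is convex and continuous in $z$, and at most $4$ at $z=z_0$.

Fix a time $n$, and let $k$ be the least positive integer with
$n<2^k$. The past $X_0^{n-1}$ shows whether $J_n<k$. If so, the
prediction $z_0$ has loss zero. On the event $\{J_n\ge k\}$, the past
coincides with a function of $(J_t)_{t\ne n}$. On this event, the
conditional expected loss of a prediction $z$ is therefore
$\Phi_k(z)/P(J_n\ge k)$. Hence optimal strategies exist, and each of
them predicts $z_k$ almost surely on $\{J_n\ge k\}$. Also
$H_{1|n}=\Phi_k(z_k)\to0$, so $H=0$.

If $J_n=i\in I_k$, then $i\ge k$, and the loss at time $n$ is
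$s_i/p_i=2^kb_k\ge(n+1)b_k$. The events $\{J_n\in I_k\}$, for $k\ge1$
and $2^{k-1}\le n<2^k$, are independent. Their probabilities add up to
$$\sum_k2^{k-1}\,\frac{\sigma_k2^{-k}}{b_k}=\infty.$$
By the Borel--Cantelli lemma, infinitely many of them occur almost
surely. Since $b_k\to\infty$, the average loss is unbounded. \qed
\end{proof}

\section{Predictive Complexity of Individual Sequences}

We now impose computability on the predictor. In this section the
alphabet is finite, so every game is ranked, and approximability does
not depend on $P$.

\begin{definition}
A \emph{superloss process} is an upper semicomputable function
$L:\Sigma^*\to[0,\infty]$ which vanishes on the empty string, and such
that for each $x$ there is a $\gamma\in\Gamma$ with
$$L(xa)\ge L(x)+\lambda(a,\gamma)\quad\text{for all }a\in\Sigma.$$
A superloss process $\K$ is a \emph{predictive complexity} if
$\K(x)\le L(x)+O(1)$ for every superloss process $L$. It is a
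\emph{weak predictive complexity} if $\K(x)\le L(x)+o(|x|)$ for every
such $L$.
\end{definition}

Computable mixable games have a predictive complexity \cite{VW98}.
Many games which are not mixable have a weak one \cite{KV02}.

A \emph{semimeasure} is a function $Q:\Sigma^*\to[0,1]$ with
$Q(x)\ge\sum_aQ(xa)$. The predictive complexity of the log-loss game is
Levin's a priori complexity $\KA$. It satisfies
$\KA\le-\ln Q+O(1)$ for every lower semicomputable semimeasure $Q$. We
write $H^{\ln}$ and $H^{\ln}_{1|k}$ for the entropies of this game,
that is, for the Shannon entropies.

A sequence $\omega\in\Sigma^\N$ is \emph{generic} for $P$ if each
string $w$ occurs in it with limiting frequency $P(w)$. We show that
on a generic sequence, the log-loss game decides the matter for all
games. The passage from a superloss process to a semimeasure is
adapted from Vovk \cite{Vovk15}, who uses it for computable proper
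mixable losses. Truncation and a small learning rate let us dispense
with those assumptions. For other comparisons between games, see
\cite{FL05,KVV14}.

\begin{theorem}\label{thm:complexity}
Let $P$ be stationary and let $\omega$ be generic for $P$. The
following are equivalent.
\begin{enumerate}[(a)]
\item $\liminf_n\KA(\omega_0^{n-1})/n\ge H^{\ln}$.
\item For every approximable game on $\Sigma$, with generalized
  entropy $H$, and every weak predictive complexity $\K$ of this game,
$$\lim_{n\to\infty}\frac{\K(\omega_0^{n-1})}{n}=H.$$
\end{enumerate}
\end{theorem}

\begin{proof}
The log-loss game is approximable, so (b) implies (a). Assume (a).

\emph{Upper bound.} Fix $k$ and $\eps>0$. By approximability, there
are predictions $\gamma_w\in\Gamma_0$ for $w\in\Sigma^k$, and
rationals $t(w,a)\ge\lambda(a,\gamma_w)$, such that
$$\sum_{w,a}P(wa)\,t(w,a)<H_{1|k}+\eps.$$
Define $L(x)$ by charging $t(w,a)$ for each letter $a$ of $x$ which is
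preceded by $w$. For each of the first $k$ letters, charge a fixed
integer which bounds the losses of some prediction in $\Gamma_0$. Then
$L$ is a computable superloss process. Since $\omega$ is generic,
$\lim_nL(\omega_0^{n-1})/n<H_{1|k}+\eps$. As $k$ and $\eps$ are
arbitrary, $\limsup_n\K(\omega_0^{n-1})/n\le H$.

\emph{Lower bound.} Fix $M,k\in\N$ and a rational $\beta>0$. For each
$w\in\Sigma^k$, take a strictly positive rational probability vector
$q_w$ on $\Sigma$, and a rational $t_w\le\psi_M(q_w)$. For $s\ge0$ we
have $e^{-s}\le1-s+s^2/2$. So for every $\gamma\in\Gamma$,
\begin{equation}\label{eq:exp}
\sum_aq_w(a)e^{-\beta\lambda(a,\gamma)}
\le\sum_aq_w(a)e^{-\beta(\lambda(a,\gamma)\wedge M)}
\le e^{-\beta t_w+\beta^2M^2/2}.
\end{equation}
Given a string $x$, let $w_i$ be the $k$ letters preceding $x_i$,
where $x$ is padded on the left with a fixed letter. Put
$$Q(x)=e^{-\beta\K(x)}\prod_{i<|x|}
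  q_{w_i}(x_i)\,e^{\beta t_{w_i}-\beta^2M^2/2}.$$
Since $\K$ is a superloss process, (\ref{eq:exp}) shows that $Q$ is a
lower semicomputable semimeasure. Hence $\KA\le-\ln Q+O(1)$. Evaluate
this on $\omega_0^{n-1}$ and divide by $\beta n$. By (a) and
genericity,
\begin{multline*}
\liminf_n\frac{\K(\omega_0^{n-1})}{n}
\ge\sum_wP(w)t_w-\frac{\beta M^2}{2}\\
-\frac1\beta\Bigl(-\sum_{w,a}P(wa)\ln q_w(a)-H^{\ln}\Bigr).
\end{multline*}

The function $\psi_M$ is an infimum of linear functions with
coefficients in $[0,M]$, so it is continuous and concave. For each $w$
with $P(w)>0$, let $q_w\to P(\cdot\mid w)$ and
$t_w\to\psi_M(P(\cdot\mid w))$. Jensen's inequality gives
$\sum_wP(w)\psi_M(P(\cdot\mid w))\ge\E\,\psi_M(\mu)$. Thus
$$\liminf_n\frac{\K(\omega_0^{n-1})}{n}
\ge\E\,\psi_M(\mu)-\frac{\beta M^2}{2}
  -\frac{H^{\ln}_{1|k}-H^{\ln}}{\beta}.$$
Let $k\to\infty$, then $\beta\to0$, and then $M\to\infty$. By Lemma
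\ref{lem:trunc} and monotone convergence, the lower limit is at least
$\E h_\infty=H$. \qed
\end{proof}

\begin{corollary}
Let $P$ be stationary and ergodic on a finite alphabet. Let $\omega$ be
Martin-L\"of random for $P$, relative to an oracle which computes $P$.
Then $\K(\omega_0^{n-1})/n\to H$ for every approximable game and every
weak predictive complexity $\K$ of it.
\end{corollary}

\begin{proof}
We use three known properties of a Martin-L\"of random sequence of a
computable ergodic measure. Their proofs relativize to any oracle (see
also \cite{DS22}). First, $\omega$ is generic \cite{Vyugin98}. Second,
$-\frac1n\ln P(\omega_0^{n-1})\to H^{\ln}$ \cite{Hochman09,Hoyrup12}.
Third, $\KA(\omega_0^{n-1})\ge-\ln P(\omega_0^{n-1})-O(1)$, by the
Levin--Schnorr theorem. So condition (a) of Theorem
\ref{thm:complexity} holds. \qed
\end{proof}

The random sequences have measure one, and regular games are
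approximable. The corollary therefore contains the theorem of
\cite{GN12} on predictive complexity, with a single exceptional set
for all games.

\end{document}
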